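# STRUCTURED TRUST REGION ALGORITHMS WITHOUT THE SHORTER-STEP CONDITION: COMPLEXITY AND SHARP CONDITIONS FOR CRITICALITY OF ALL LIMIT POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A structured trust region algorithm keeps one radius for each element of a partially separable function. Shahabuddin proved first and second order convergence of such an algorithm under a shorter-step condition, which the exact solution of the subproblem may violate. Whether the radius updates make this condition unnecessary was left open.

We analyze the same algorithm without the condition, on a closed convex feasible set. Suppose the objective is bounded below, the Hessians are exact, bounded and Lipschitz, and each step attains a fraction of the best model decrease in the ball of the smallest radius. Then $O(\epsilon^{-3/2})$ iterations, followed by one extra model minimization, yield an $\epsilon$-critical point. This order is optimal.

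Suppose also that, near the iterates, the slope of $f$ is at least $\psi(t)$ at height $t>0$ above the limiting value. Every limit point is first order critical if $\psi(t)/t^2\to\infty$ as $t\downarrow0$, and second order critical if $\psi(t)/t\to\infty$. Under constraints, the latter means the weak second order condition at regular points. Both hypotheses hold for bounded iterates on definable problems, and on analytic problems with semialgebraic constraints. Unconstrained $C^\infty$ examples with exact subproblem solutions show that both thresholds are sharp.

**Key words.** trust region algorithm, partial separability, convex constraints, global convergence, evaluation complexity, Kurdyka–Łojasiewicz inequality

**AMS subject classifications.** 90C30, 65K05

## 1. Introduction

A trust region algorithm confines each step to a region in which a quadratic model is thought to be reliable. When the objective is a sum of parts that are modeled with different accuracy, it is natural to give each part its own region. We consider

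$$(P)\qquad \min_{x\in X} f(x),\qquad f(x)=\sum_{i=1}^p f_i(x),$$

where $X\subseteq\Re^n$ is closed and convex. Each **element function** satisfies $f_i(x)=f_i(P_ix)$, where $P_i$ is the orthogonal projector onto a subspace $R_i$.

Conn, Gould, Sartenaer and Toint [8] introduced one radius for each $R_i$, and the idea is used in recent software [14]. Shahabuddin [17] simplified the radius updates. The main results of [17] are that the criticality measure tends to zero (Theorem 5.4 there) and that, without constraints, some limit point of a bounded run and every isolated limit point are second order critical (Theorem 6.7 there).

These results assume a *shorter-step condition*. Without constraints it reads $\delta m_k\ge\kappa'\|g_k\|\|s_k\|$, where $\delta m_k$ is the model decrease, $g_k$ the gradient and $s_k$ the step. The second order theory adds a similar inequality for negative curvature. The condition excludes some of the long steps that structuring was meant to allow, possibly including the exact solution of the subproblem. As noted in [17], the decrease condition of [8] contains a similar restriction. A companion report [18] studies a different, gradient-dependent algorithm.

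It is left open in [17] whether the radii behave well enough for the condition to be dropped. For exact, bounded, Lipschitz Hessians, and under a decrease condition that the exact solution always meets, we obtain the following answer.

1. With no further hypothesis on $f$, a bounded run has a second order critical limit point. Moreover, after $k$ iterations one extra model minimization gives a point with slope $O(k^{-2/3})$. Without constraints, the negative curvature at that point is $O(k^{-1/3})$.
2. Under a slope inequality weaker than that of Kurdyka and Łojasiewicz, *every* limit point is second order critical, whether isolated or not. Convex constraints are allowed (Definition 2.4), and no radius is ever required to grow.
3. The slope inequalities are sharp, for every deterministic update mechanism in the class we consider. In particular, the shorter-step condition cannot simply be deleted from Theorems 5.4 and 6.7 of [17].

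The order $\epsilon^{-3/2}$ is the best dimension-independent bound that any algorithm can have on functions with Lipschitz Hessian [4]. It has been attained for partially separable problems by regularization [7], and for a single trust region by changing the acceptance test, the radius update or the model [9], [10], [12], [19]. We change none of these. Our bound concerns the extra point, and this distinction is necessary: the iterates themselves may need order $\epsilon^{-2}$ iterations even when $p=1$ [5].

The usual Łojasiewicz argument [1] assumes precisely an inequality of shorter-step type, so it is not available here. We instead bound the smallest radius from below by a function of the decrease in $f$ that is still to come. The closest idea known to us is Sirotenko's [19], which bounds the model decrease by the optimality gap for convex $f$ and one radius. Abstract conditions on the update of a single radius are studied in [16].

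Section 2 gives the assumptions and the algorithm, Section 3 the conditions on the step, and Section 4 the bounds on the radii. Sections 5 and 6 contain the first and second order results. Section 7 contains the counterexamples.

## 2. The Algorithm

All norms are Euclidean. At the iterate $x_k$, the **elemental models** and the **overall model** are

$$m_{i,k}(s)=\nabla f_i(x_k)^Ts+\tfrac12s^TB_{i,k}s,\qquad m_k(s)=\sum_i m_{i,k}(s)=g_k^Ts+\tfrac12s^TB_ks,$$

where $B_{i,k}=P_iB_{i,k}P_i$ is symmetric. The next two assumptions hold throughout.

**Assumption 2.1.** *$X$ is closed and convex, $x_0\in X$, and $\{f(x_k)\}$ is bounded below.*

**Assumption 2.2.** *For some $r\in(0,1]$, the $f_i$ are twice continuously differentiable, with bounded Hessians, on an open set containing the closed balls of radius $r$ about the iterates. The matrices $B_{i,k}$ are uniformly bounded.*

The second order analysis also uses the following.

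**Assumption 2.3.** *$B_{i,k}=\nabla^2f_i(x_k)$, and the Hessians $\nabla^2f_i$ are Lipschitz on each of these balls, with a common constant.*

**Criticality measures.** For $x\in X$ and $h>0$, define

$$\begin{aligned}
\alpha(x)&:=\max\{-\nabla f(x)^Td:\ x+d\in X,\ \|d\|\le1\},\\
\sigma(x)&:=\min\{\nu\ge0:\ \nabla f(x)^T(z-x)\ge-\nu\|z-x\|\ \text{ for all } z\in X\},\\
D(x,h)&:=f(x)-\min\{f(z):\ z\in X,\ \|z-x\|\le h\}.
\end{aligned}$$

The **slope** $\sigma(x)$ is the distance from $-\nabla f(x)$ to the normal cone of $X$ at $x$. We have $\alpha\le\sigma$. Both vanish exactly at first order critical points, and both equal $\|\nabla f\|$ when $X=\Re^n$. We also write $\lambda^-(x):=\max(0,-\lambda_{\min}(\nabla^2f(x)))$.

**DEFINITION 2.4.** *A first order critical point $x_*$ is* **second order critical** *if the following holds whenever $X$ is described near $x_*$ by finitely many $C^2$ inequalities with linearly independent active gradients: the Hessian of the Lagrangian is positive semidefinite on the subspace orthogonal to those gradients.*

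For $X=\Re^n$ this means $\nabla f(x_*)=0$ and $\lambda^-(x_*)=0$.

**LEMMA 2.5.** *Suppose that along a subsequence $0<h_k\to0$ and $D(x_k,h_k)=o(h_k^\ell)$, where $\ell\in\{1,2\}$. Then $\alpha(x_k)\to0$ along the subsequence, and its limit points are critical of order $\ell$. If $\ell=2$, $X=\Re^n$ and Assumption 2.3 holds, then also $\lambda^-(x_k)\to0$ along it.*

*Proof.* Scaling the maximizer in the definition of $\alpha$ by $h\le r$ gives

$$D(x_k,h)\ge h\,\alpha(x_k)-O(h^2).\tag{2.1}$$

Hence $\alpha(x_k)\to0$. Pass to a further subsequence with $x_k\to x_*$. For $z\in X$ with $\|z-x_*\|<1$, we eventually have $-g_k^T(z-x_k)\le\alpha(x_k)$. So $x_*$ is first order critical.

Let $\ell=2$. Let $c$ be the vector of constraint functions active at $x_*$, and let the columns of $W$ be an orthonormal basis of the null space of $c'(x_*)$. The map $z\mapsto(c(z),W^T(z-x_*))$ has a $C^2$ local inverse $\Psi$. Put $F=f\circ\Psi$ and $w_k=\Psi^{-1}(x_k)$, and take $d=(0,d')$ of small norm.

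For large $k$, the points $\Psi(w_k\pm h_kd)$ lie within $h_k$ of $x_k$. They are feasible, because they have the same value of $c$ as $x_k$. Therefore

$$F(w_k+h_kd)+F(w_k-h_kd)-2F(w_k)\ge-2D(x_k,h_k)=o(h_k^2),$$

and so $d^T\nabla^2F(0)d\ge0$. Let $\mathcal L$ be the Lagrangian. Since $c\circ\Psi$ is linear, $\nabla\mathcal L(x_*)=0$ and $\Psi'(0)d=Wd'$, this number equals $(Wd')^T\nabla^2\mathcal L(x_*)Wd'$.

For the last assertion, a step along a suitably signed eigenvector gives $D(x_k,h)\ge\frac12\lambda^-(x_k)h^2-O(h^3)$. □

**The trust region structure.** Given positive radii $\Delta_{i,k}$, the subproblem is

$$(SP)\qquad\min\ m_k(s)\quad\text{subject to}\quad x_k+s\in X,\quad\|P_is\|\le\Delta_{i,k},\ \ i=1,\dots,p.$$

Put $\Delta_{\min,k}:=\min_i\Delta_{i,k}$ and $\rho_k:=\min(\Delta_{\min,k},1)$. For a step $s_k$, define

$$\delta m_k:=-m_k(s_k),\qquad\delta f_k:=f(x_k)-f(x_k+s_k),\qquad e_{i,k}:=f_i(x_k+s_k)-f_i(x_k)-m_{i,k}(s_k).$$

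Thus $\delta m_k-\delta f_k=\sum_ie_{i,k}$.

**2.6. The structured algorithm.** *Given $\mu_1\in(0,1)$, the point $x_0$ and initial radii, iteration $k$ is as follows.*

1. *Form the models at $x_k$.*
2. *Find $s_k$, feasible in (SP), that satisfies the decrease condition in use, (3.1) or (3.2). Stop if the right-hand side of that condition is zero.*
3. *If $\delta f_k\ge\mu_1\delta m_k$, the iteration is* successful *and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$.*
4. *Update the radii by an admissible mechanism (Definition 4.1).*

If the algorithm stops, the proof of Lemma 3.1 and Lemma 2.5 show that the last iterate is critical of the relevant order. We therefore consider infinite runs, in which $\delta m_k>0$ for all $k$. We write

$$f_*:=\lim_k f(x_k),\qquad t_k:=f(x_k)-f_*.$$

## 3. The Conditions on the Step

Fix $\kappa\in(0,1]$ and a positive $\beta\ge\sup_k\|B_k\|$. The first order theory uses the Cauchy-type condition

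$$\delta m_k\ge\kappa\max\{-g_k^Ts-\tfrac\beta2\|s\|^2:\ x_k+s\in X,\ \|s\|\le\rho_k\}.\tag{3.1}$$

For $X=\Re^n$ this is, up to the constant, the usual condition $\delta m_k\ge\kappa\|g_k\|\min(\|g_k\|/\beta,\rho_k)$. The second order theory uses the stronger condition

$$\delta m_k\ge\kappa\max\{-m_k(s):\ x_k+s\in X,\ \|s\|\le\rho_k\}.\tag{3.2}$$

The ball of radius $\rho_k$ lies in the structured region, so an exact solution of (SP) satisfies both conditions with $\kappa=1$. Neither condition involves the length or direction of $s_k$. For $X=\Re^n$, one can meet (3.2) by applying the method of Moré and Sorensen [15] in the ball, and may then decrease the model further anywhere in the structured region. For general $X$ and indefinite $B_k$, meeting (3.2) can be computationally hard.

We treat two settings together. **Case $q=1$** means that (3.1) holds. **Case $q=2$** means that (3.2) and Assumption 2.3 hold.

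**LEMMA 3.1.** *In case $q$ there is an $L>0$ such that, for all $i$ and $k$,*

$$|e_{i,k}|\le L\|P_is_k\|^{q+1}\quad\text{if }\|P_is_k\|\le r,\tag{3.3}$$

$$\delta m_k\ge\kappa\big(D(x_k,h)-Lh^{q+1}\big)\quad\text{if }0<h\le\min(\rho_k,r).\tag{3.4}$$

*The bound (3.3) does not use the decrease condition.*

*Proof.* The error $e_{i,k}$ does not change when $s_k$ is replaced by $P_is_k$, so (3.3) is Taylor's theorem. For $\|s\|\le h$, Taylor's theorem also shows that $f(x_k)-f(x_k+s)$ differs by at most $Lh^{q+1}$ from the function maximized in (3.1) or (3.2), respectively. This gives (3.4). □

## 4. Trust Region Update Mechanisms

**DEFINITION 4.1.** *A mechanism is* **admissible** *if there are constants $0<\gamma_1\le\gamma_2<1\le\gamma_3$ and $0<\eta\le(1-\mu_1)/p$ such that:*

- (U1) *$\gamma_1\Delta_{i,k}\le\Delta_{i,k+1}\le\gamma_3\Delta_{i,k}$;*
- (U2) *$\Delta_{i,k+1}<\Delta_{i,k}$ only if $|e_{i,k}|>\eta\,\delta m_k$;*
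- (U3) *on an unsuccessful iteration no radius increases, and some radius is multiplied by a factor of at most $\gamma_2$.*

The theorems of [17] are proved for its *parallel criterion*, which is admissible. It satisfies (U1) by construction. It reduces a radius only if $e_{i,k}>(1-\mu_2)\delta m_k/p$, where $\mu_1\le\mu_2<1$. On an unsuccessful iteration it increases no radius, and it applies a factor of at most $\gamma_2$ to each element with $e_{i,k}>(1-\mu_1)\delta m_k/p$. Such an element exists because $\sum_ie_{i,k}>(1-\mu_1)\delta m_k$. The classical fixed-factor rule for $p=1$ is also admissible.

In the rest of this section we are in case $q$, and $M:=L/(\eta\gamma_1^{q+1})$.

**LEMMA 4.2.** *If $0<h\le\min(\Delta_{\min,k},\gamma_1r)$ and $\delta m_k\ge Mh^{q+1}$, then $\Delta_{\min,k+1}\ge h$.*

*Proof.* A radius larger than $h/\gamma_1$ stays above $h$ by (U1). If $\Delta_{i,k}\le h/\gamma_1$, then (3.3) gives $|e_{i,k}|\le L(h/\gamma_1)^{q+1}\le\eta\,\delta m_k$. By (U2), this radius is not reduced. □

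**LEMMA 4.3.** *If $\Delta_{\min,k}\ge h$ with $0<h\le1$, and $S$ of the first $k$ iterations are successful, then $k=O(1+S+\log(1/h))$.*

*Proof.* Take logarithms in $h^p\le\prod_i\Delta_{i,k}\le\gamma_3^{pS}\gamma_2^{k-S}\prod_i\Delta_{i,0}$. □

**A bound for all objective functions.** Define the computable quantities

$$h_k:=\min\big(\rho_k,\ \delta m_k^{1/(q+1)}\big),\qquad\zeta_k:=\frac{\delta m_k}{h_k^q}=\max\Big(\frac{\delta m_k}{\rho_k^q},\ \delta m_k^{1/(q+1)}\Big).$$

Then $h_k\le\zeta_k$, and (3.4) gives

$$D(x_k,h_k)\le(1/\kappa+L)\,\zeta_kh_k^q\qquad\text{whenever }\zeta_k\le r.\tag{4.1}$$

The next lemma is a structured version of the standard counting argument for one radius [6].

**LEMMA 4.4.** *We have $\min_{j<k}\zeta_j=O(k^{-1/(q+1)})$. In particular, $\liminf_k\zeta_k=0$.*

*Proof.* Let $\epsilon=\min(1,\min_{j<k}\zeta_j)$, $c=\min(1/M,\gamma_1r,\Delta_{\min,0})$ and $h=c\epsilon$. If $j<k$ and $\Delta_{\min,j}\ge h$, then

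$$\delta m_j\ge\min(\epsilon h^q,\epsilon^{q+1})=\epsilon h^q\ge Mh^{q+1}.$$

By Lemma 4.2 and induction, $\Delta_{\min,j}\ge h$ for all $j\le k$. Each successful iteration $j<k$ therefore decreases $f$ by at least $\mu_1c^q\epsilon^{q+1}$. Lemma 4.3 gives $k=O(\epsilon^{-(q+1)})$, which is the first assertion. The second follows because every $\zeta_j$ is positive. □

**A bound in terms of the remaining decrease.** A small radius can be reduced only where $f$ is nearly flat. The next definition limits how flat $f$ can be above the level $f_*$.

**DEFINITION 4.5.** *A nondecreasing function $\psi:(0,\tau]\to(0,\infty)$ is a* **slope bound** *for the run if there are $k_0$ and $r'\in(0,r]$ such that*

$$\sigma(z)\ge\psi(f(z)-f_*)$$

*for every $z\in X$ that satisfies $0<f(z)-f_*\le\tau$ and lies within $r'$ of some $x_k$ with $k\ge k_0$.*

**LEMMA 4.6.** *Let $\psi$ be a slope bound, and suppose $t_k>0$ for all $k$. Put $\Lambda=L+M/\kappa$. There is an $\hat h>0$ such that, with*

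$$\bar h(t):=\min\Big\{\hat h,\ \Big(\frac t{2\Lambda}\Big)^{1/(q+1)},\ \Big(\frac{\psi(t/2)}\Lambda\Big)^{1/q}\Big\},$$

*the following hold for all large $k$:*

$$\Delta_{\min,k}\ge\bar h(t_k),\qquad\delta m_k\ge M\bar h(t_k)^{q+1},\tag{4.2}$$

$$D(x_k,\bar h(t_k))\le\frac{t_k}{\kappa\mu_1}+L\,\bar h(t_k)^{q+1}.\tag{4.3}$$

*Proof.* Enlarge $k_0$ so that $t_{k_0}\le\tau$, and let $\hat h=\min(\gamma_1r',\Delta_{\min,k_0})$. Fix $k\ge k_0$, and write $t=t_k$ and $h=\bar h(t)$. We first show, by the penalty argument of Ekeland [11], that

$$D(x_k,h)\ge\min\big(t/2,\ h\psi(t/2)\big).\tag{4.4}$$

Suppose not. Choose $\nu$ with $D(x_k,h)/h<\nu<\psi(t/2)$. Let $z$ minimize $f(z)+\nu\|z-x_k\|$ over the points of $X$ within $h$ of $x_k$. Then

$$\nu\|z-x_k\|\le f(x_k)-f(z)\le D(x_k,h)<\nu h,$$

so $\|z-x_k\|<h$. Hence $f(z')\ge f(z)-\nu\|z'-z\|$ for all $z'\in X$ near $z$. As $X$ is convex, $\sigma(z)\le\nu$. But $t/2<f(z)-f_*\le t$, so $\sigma(z)\ge\psi(t/2)>\nu$. This contradiction proves (4.4).

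By the definition of $\bar h$, the right-hand side of (4.4) is at least $\Lambda h^{q+1}$. If $\Delta_{\min,k}\ge h$, then (3.4) gives $\delta m_k\ge Mh^{q+1}$, and Lemma 4.2 gives

$$\Delta_{\min,k+1}\ge\bar h(t_k)\ge\bar h(t_{k+1}).$$

Induction from $k_0$ proves (4.2).

Since $0<t_k\to0$, there is a first successful iteration $k'\ge k$. It has $x_{k'}=x_k$ and $t_k\ge\delta f_{k'}\ge\mu_1\delta m_{k'}$. Applying (3.4) at $k'$ gives (4.3). □

## 5. First Order Convergence Analysis

We first identify problems that have a slope bound. Call (P) **tame** if it has the Kurdyka–Łojasiewicz property at every $\bar x\in X$. This means that there are a neighborhood $U$ of $\bar x$, a number $\tau>0$, and a continuous concave function $\Phi$ on $[0,\tau]$, with $\Phi(0)=0$ and a continuous positive derivative on $(0,\tau]$, such that

$$\Phi'(f(z)-f(\bar x))\,\sigma(z)\ge1\qquad\text{for }z\in X\cap U\text{ with }0<f(z)-f(\bar x)\le\tau.$$

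It is known that (P) is tame if $f$ and $X$ are definable in one o-minimal structure [2], [3], [13]. The property is local, so (P) is also tame if $f$ is real analytic and $X$ is semialgebraic.

**LEMMA 5.1.** *If (P) is tame and $\{x_k\}$ is bounded, then there is a slope bound with $\psi(t)/t\to\infty$ as $t\downarrow0$.*

*Proof.* The limit points form a compact set on which $f=f_*$. Cover it by finitely many open neighborhoods $U$. Let $\Phi$ be the sum of the corresponding functions, restricted to the shortest of their intervals. For small $r'$ and large $k$, the ball of radius $r'$ about $x_k$ lies in the union of the neighborhoods. So $\psi=1/\Phi'$ is a slope bound. By concavity, $t/\psi(t)=t\Phi'(t)\le\Phi(t)\to0$. □

The next lemma serves both orders.

**LEMMA 5.2.** *Consider case $q$. Let $\psi$ be a slope bound, and let $\ell\in\{1,q\}$.*

(a) *If $\psi(t)/t^{q/\ell}\to\infty$ as $t\downarrow0$, then the conclusions of Lemma 2.5 for this $\ell$ hold for the whole sequence.*

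(b) *If $\psi(t)=ct^\theta$ with $c,\theta>0$, put $a=\max(1,\theta(q+1)/q)$. The number of iterations with $t_k>\epsilon$ is $O(\epsilon^{1-a})$ if $a>1$, and $O(\log(1/\epsilon))$ if $a=1$.*

*Proof.* Suppose first that some $t_k$ is zero. Then $x_k$ is eventually constant and (b) is trivial. Part (a) follows from Lemma 4.4, (4.1) and Lemma 2.5. So assume that all $t_k$ are positive.

(a) We have $\bar h(t)\to0$ as $t\downarrow0$. Also $t/\bar h(t)^\ell\to0$, because both $t^{1-\ell/(q+1)}$ and $t/\psi(t/2)^{\ell/q}$ tend to zero. By (4.3), $D(x_k,\bar h(t_k))=o(\bar h(t_k)^\ell)$, and Lemma 2.5 applies.

(b) By (4.2), there is a $c'>0$ such that $t_{k+1}\le t_k-c't_k^a$ on all sufficiently late successful iterations. At most $1+O(T^{1-a})$ of these have $T/2<t_k\le T$. Summing over dyadic values of $T$ gives the stated bound for successful iterations. For large $k$ with $t_k>\epsilon$ we have $\Delta_{\min,k}\ge\bar h(\epsilon)$, and $\log(1/\bar h(\epsilon))=O(\log(1/\epsilon))$. Lemma 4.3 completes the proof. □

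**THEOREM 5.3.** *Let Assumptions 2.1 and 2.2 hold, let the mechanism be admissible, and let the steps satisfy (3.1). Then $\min_{j<k}\alpha(x_j)=O(k^{-1/2})$. If there is a slope bound with $\psi(t)/t\to\infty$ as $t\downarrow0$, then*

$$\lim_{k\to\infty}\alpha(x_k)=0.$$

*In particular, this limit holds if (P) is tame and $\{x_k\}$ is bounded.*

*Proof.* By (2.1) and (4.1) with $q=1$, we have $\alpha(x_j)=O(\zeta_j)$ whenever $\zeta_j\le r$. Now apply Lemmas 4.4, 5.2(a) and 5.1. □

## 6. Second Order Convergence Analysis

We can now prove our main result.

**THEOREM 6.1.** *Let Assumptions 2.1–2.3 hold. Let $\{x_k\}$ be generated by Algorithm 2.6 with an admissible mechanism and with steps that satisfy (3.2). Then the following are true.*

(a) *If $\{x_k\}$ is bounded, it has a second order critical limit point.*

(b) *After $k$ iterations, choose $j<k$ with the least $\zeta_j$ (for $q=2$). Let $\hat x_k=x_j+\hat s$, where $\hat s$ solves*

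$$\min\ m_j(s)+\frac{2\zeta_j}\kappa\|s\|^2\quad\text{subject to}\quad x_j+s\in X,\ \ \|s\|\le h_j.$$

*Then $\sigma(\hat x_k)=O(k^{-2/3})$. If $X=\Re^n$, then also $\lambda^-(\hat x_k)=O(k^{-1/3})$.*

(c) *If there is a slope bound with $\psi(t)/t^2\to\infty$ as $t\downarrow0$, then $\alpha(x_k)\to0$, and every limit point is first order critical.*

(d) *If there is a slope bound with $\psi(t)/t\to\infty$ as $t\downarrow0$, then every limit point is second order critical, and $\lambda^-(x_k)\to0$ when $X=\Re^n$. This applies whenever (P) is tame and $\{x_k\}$ is bounded.*

(e) *If $ct^\theta$ is a slope bound, then $f(x_k)-f_*\le\epsilon$ after $O(\epsilon^{1-3\theta/2})$ iterations when $\theta>2/3$, and after $O(\log(1/\epsilon))$ iterations when $0<\theta\le2/3$.*

*Proof.*

(a) By Lemma 4.4, $\zeta_k\to0$ along a subsequence. Apply (4.1) and Lemma 2.5 to it.

(b) By Lemma 4.4, $h_j\le\zeta_j=O(k^{-1/3})$, so we may assume $h_j\le r$. Put $\nu=2\zeta_j/\kappa$. Comparing $\hat s$ with $s=0$ and using (3.2), we get

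$$\nu\|\hat s\|^2\le-m_j(\hat s)\le\frac{\delta m_j}\kappa=\frac{\nu h_j^2}2.$$

So the constraint $\|s\|\le h_j$ is inactive. Consequently,

$$(\nabla m_j(\hat s)+2\nu\hat s)^T(z-\hat x_k)\ge0\qquad\text{for all }z\in X.$$

Since $\|\nabla f(\hat x_k)-\nabla m_j(\hat s)\|=O(h_j^2)$, we obtain

$$\sigma(\hat x_k)\le2\nu h_j+O(h_j^2)=O(\zeta_j^2).$$

If $X=\Re^n$, then $\hat s$ is an unconstrained local minimizer, so $B_j+2\nu I$ is positive semidefinite. Hence $\lambda^-(\hat x_k)\le2\nu+O(h_j)=O(\zeta_j)$.

(c) This is Lemma 5.2(a) with $q=2$ and $\ell=1$.

(d) This is Lemma 5.2(a) with $q=\ell=2$, together with Lemma 5.1.

(e) This is Lemma 5.2(b) with $q=2$. □

Computing $\hat x_k$ requires no new evaluations and no Lipschitz constant. The constants in (b) depend on $p$, $r$, $t_0$, the Lipschitz constant, the initial radii and the parameters of the algorithm, but not otherwise on $n$.

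For $2/3<\theta<1$, the exponent in (e) is the one obtained for cubic regularization in [20]. For $\theta=1$ it is the one obtained in [19] for convex functions and a single radius.

For $X=\Re^n$, part (a) holds with cheaper steps. Lemma 4.4 uses only (3.3), and it gives a subsequence on which $\delta m_k/\rho_k^2\to0$. It is therefore enough to have (3.1) and $\delta m_k\ge c\,\lambda^-(x_k)^2\rho_k^2$ for some $c>0$. The local theory also needs only (3.1).

**THEOREM 6.2.** *Let Assumptions 2.1–2.3 hold, let the mechanism be admissible, and let the steps satisfy (3.1). Suppose that $x_*$ is a first order critical limit point with $\nabla^2f(x_*)$ positive definite. Then $x_k\to x_*$, and eventually all iterations are successful and no radius is reduced. If (SP) is solved exactly, the convergence is Q-quadratic.*

*Proof.* Write $g_*=\nabla f(x_*)$, and note that $f(x_*)=f_*$. Choose a closed ball $V$ about $x_*$ on which $\nabla^2f$ is Lipschitz and has all eigenvalues at least $\lambda>0$. Then

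$$f(z)-f_*\ge g_*^T(z-x_*)+\tfrac\lambda2\|z-x_*\|^2\ge\tfrac\lambda2\|z-x_*\|^2,\qquad z\in X\cap V.\tag{6.1}$$

Let $x_k\in V$. By (6.1), both $\|x_k-x_*\|$ and $\|g_k-g_*\|$ are $O(\sqrt{t_k})$. Criticality of $x_*$ and (6.1) give $-g_*^Ts_k\le g_*^T(x_k-x_*)\le t_k$. Since $m_k(s_k)\le0$,

$$\tfrac\lambda2\|s_k\|^2\le-g_k^Ts_k\le t_k+O(\sqrt{t_k})\,\|s_k\|,\qquad\text{so}\qquad\|s_k\|=O(\sqrt{t_k}).\tag{6.2}$$

Thus $\|x_{k+1}-x_*\|=O(\sqrt{t_k})$. Once an iterate with sufficiently small $t_k$ lies in $V$, all later iterates do, and $x_k\to x_*$. Also $t_k>0$ for all $k$, by (6.2) and $\delta m_k>0$.

For $z\in X\cap V$ with $z\ne x_*$, convexity and (6.1) give

$$\sigma(z)\ge\frac{f(z)-f_*}{\|z-x_*\|}\ge\sqrt{\lambda(f(z)-f_*)/2}.$$

So $\sqrt{\lambda t/2}$ is a slope bound. Lemma 4.6 with $q=1$ gives $\delta m_k\ge ct_k$ for some $c>0$ and all large $k$. By (6.2), and by (3.3) with $q=2$, we have $|e_{i,k}|=O(t_k^{3/2})=o(\delta m_k)$. Hence late iterations are successful, and by (U2) they reduce no radius.

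The estimate (6.2) also applies to the minimizer of $m_k$ over $X-x_k$. That minimizer is therefore eventually the exact solution of (SP). Adding its optimality condition to that of $x_*$ gives

$$\lambda\|x_{k+1}-x_*\|\le\|g_k-g_*-B_k(x_k-x_*)\|=O(\|x_k-x_*\|^2).\qquad□$$

## 7. Sharpness of the Conditions

We call a version of the algorithm *deterministic* if its choices depend only on the initial data and on the values and derivatives of the elements at the points evaluated so far.

**THEOREM 7.1.** *Let $\ell\in\{1,2\}$. Fix a deterministic version of Algorithm 2.6 with an admissible mechanism, exact Hessians and exact solutions of (SP). There are three $C^\infty$ elements on $X=\Re^3$, bounded together with their derivatives of every order, and there are a starting point and initial radii, such that the following hold.*

(a) *The iterates are bounded and have exactly three limit points.*

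(b) *For some $c>0$, the function $\psi(t)=ct^{2/\ell}$ is a slope bound.*

(c) *At one limit point, $\nabla f\ne0$ if $\ell=1$, and $\nabla^2f$ has a negative eigenvalue if $\ell=2$.*

*Proof.* As in the slow examples of [5], we first prescribe the data met by the algorithm and then interpolate. The run cycles among three places. At the first, one radius becomes very small. Two long steps in another variable then reach the bad point before this radius can recover.

*The data.* Write $x=(u,v,y)$. The elements are $f_1(u)$, $f_2(u,y)$ and $f_3(v,y)$, and the $R_i$ are the corresponding coordinate subspaces. The distinct iterates will be $x^j=(u_j,v_j,y_j)$. All congruences are modulo 3. Put

$$K=128\gamma_3^3,\qquad v_j=\frac{1-\mu_1}{K^3}\,4^{-j},\qquad y_j=(j\bmod3)+\frac1{j+4},\qquad u_0=0.$$

The run determines the other $u_j$. The initial radii are $(v_0,3,3)$. Let $\omega(\xi)=\xi$ if $\ell=1$, and $\omega(\xi)=-\xi^2$ if $\ell=2$. Let $b_j=v_j^3$ if $j\equiv0$, and $b_j=v_j^\ell$ otherwise. For $y$ near $y_j$ we prescribe

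$$f_1=u^3,\qquad f_2=A_j+T_j(u)-u^3,\qquad f_3=A'_j+v^3+\tfrac32v_j^2v+b_j\frac{(y-y_{j+1})^2}{(y_j-y_{j+1})^2},\tag{7.1}$$

where

$$T_j(u)=\begin{cases}(u-u_j)^3-v_j^2(u-u_j),&j\equiv0,\\ T_{j-1}(u),&j\equiv1,\\ (u-u_j)^3+\omega(u-u_j),&j\equiv2.\end{cases}$$

Here $A_0=A'_0=0$, and the later constants are chosen below. Note that $f_2$ has degree at most two in $u$.

*The run.* We claim that at every iteration spent at $x^j$ the radii satisfy $\Delta_1\le Kv_j$ and $\Delta_2,\Delta_3\ge3$. We argue by induction.

The model at $x^j$ is separable, and it is strictly convex in $v$ and $y$. Its minimizers in these two variables are $v_{j+1}$ and $y_{j+1}$, with decreases $\frac{27}{16}v_j^3$ and $b_j$. Since $\Delta_1<1$ and $|y_{j+1}-y_j|<2.1$, the second and third trust regions do not obstruct these moves. So every trial point has the form $(u_j+d,v_{j+1},y_{j+1})$ with $|d|\le\Delta_1$.

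Choose $A'_{j+1}$ so that the error of $f_3$ at these points is zero. If $j\equiv0$, put $A_{j+1}=A_j$; the error of $f_2$ is then zero for every $d$. If $j\not\equiv0$, let $u_{j+1}$ be the first coordinate of the first trial point, and choose $A_{j+1}$ so that the error of $f_2$ is zero there. The error of $f_1$ is always $d^3$. By (U2), only $\Delta_1$ can be reduced.

If $j\not\equiv0$, then $\delta m\ge b_j\ge v_j^2$, and $d^3\le K^3v_j^3\le(1-\mu_1)v_j^2$. So the first trial is indeed successful.

If $j\equiv0$, then $d=\Delta_1$, and the iteration is successful exactly when

$$\Delta_1^3\le(1-\mu_1)\big(v_j^2\Delta_1+\tfrac{43}{16}v_j^3\big).$$

This holds for small $\Delta_1$, so by (U3) a success occurs after finitely many trials. The inequality also forces $\Delta_1\le2v_j$ at that success. For $m=1,2,3$, the first radius at $x^{j+m}$ is therefore at most $2\gamma_3^mv_j\le Kv_{j+m}$. This proves the claim.

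It follows that $u_j=u_*+O(v_j)$ for some $u_*$, and that $|u_j|\le\frac43Kv_0<\frac18$. From $x^j$ to $x^{j+1}$, the function $f_1+f_2$ decreases by $T_j(u_j)-T_j(u_{j+1})=O(v_j^\ell)$, and $f_3$ decreases by $\frac{27}{16}v_j^3+b_j=O(v_j^\ell)$. So their values at $x^j$ are $F+O(v_j^\ell)$ and $F'+O(v_j^\ell)$, for constants with $F+F'=f_*$.

*The interpolation.* Put $\xi=u-u_*$. Let $\phi:\Re\to[0,1]$ be smooth, with $\phi=0$ for $y\le3/2$ and $\phi=1$ for $y\ge7/4$. Define

$$E_j(u)=A_j+T_j(u)-F-\xi^3-\phi(y_j)\omega(\xi),\qquad G_j(y)=A'_j-F'+b_j\frac{(y-y_{j+1})^2}{(y_j-y_{j+1})^2}.$$

The quadratic $G_j$ has coefficients $O(v_j^\ell)$. Expanding $T_j$ about $u_*$ gives

$$E_j=O(v_j^\ell)+O(v_j^2)\,\xi+O(v_j)\,\xi^2.\tag{7.2}$$

There is one exception: if $\ell=2$ and $j\equiv2$, the coefficient of $\xi$ is only $O(v_j)$.

The intervals $I_j$ with center $y_j$ and half-length $(j+7)^{-2}$ are disjoint, and $\phi$ is constant on each. By rescaling two fixed bumps, choose smooth functions $\chi_j,\tilde\chi_j$ with values in $[0,1]$ and support in $I_j$, such that $\chi_j=1$ near $y_j$ and $\tilde\chi_j=1$ on the support of $\chi_j$. Put $a(y)=\frac32\sum_jv_j^2\tilde\chi_j(y)$, and define

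$$\begin{aligned}
f_1&=u^3,\\
f_2&=F+\xi^3-u^3+\phi(y)\omega(\xi)+\textstyle\sum_j\chi_j(y)E_j(u),\\
f_3&=F'+v^3+a(y)v+\textstyle\sum_j\chi_j(y)G_j(y).
\end{aligned}$$

Each derivative of the bumps grows polynomially in $j$, while $v_j$ decays geometrically. So the series converge locally uniformly with all derivatives. The elements are thus $C^\infty$, and they agree with (7.1) for $y$ near $y_j$.

Multiply each element by a compactly supported smooth function of its own variables that equals 1 near the box $Q=[-\frac14,\frac14]^2\times[-1,3]$. All evaluated points lie in $Q$, so the algorithm produces the run described above. Its limit points are $(u_*,0,m)$ for $m=0,1,2$, which proves (a).

All three series vanish to infinite order at $y=2$. So at $(u_*,0,2)$ we have $\partial_uf=1$ if $\ell=1$, and $\partial_u^2f=-2$ if $\ell=2$. This proves (c).

*The slope bound.* Let $\Gamma=\|\nabla f\|$, which is bounded on $Q$. The balls of radius $1/8$ about the iterates lie in $Q$, so it suffices to prove

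$$f-f_*\le O(\Gamma^{\ell/2})\qquad\text{on }Q.\tag{7.3}$$

On $Q$ we have $|\xi|\le\frac12$. Since $\partial_vf=3v^2+a(y)\le\Gamma$, we also have $|v^3+a(y)v|\le\Gamma$. Put $H=\xi^3+\phi\,\omega(\xi)$.

Suppose that $y$ lies in the support of no $\chi_j$. Then $\partial_uf=\partial_uH$. If $\ell=1$, then $|H|\le3\xi^2+\phi=\partial_uH$. If $\ell=2$, then $3H=\xi\,\partial_uH-\phi\xi^2\le|\partial_uH|$. In both cases $H\le\Gamma$, and (7.3) holds.

Suppose that $y$ lies in the support of $\chi_j$. Then $v_j^2\le a(y)\le\Gamma$, so $G_j=O(\Gamma^{\ell/2})$. It remains to bound $H+\chi_jE_j$ from above.

- If $\ell=2$ and $j\equiv2$, then $H\le-\xi^2/2$ and $|E_j|\le\xi^2/2+O(v_j^2)$. So $H+\chi_jE_j\le O(\Gamma)$.
- Otherwise $\partial_uH=3\xi^2+\phi$, and (7.2) gives $|E_j'|\le\xi^2+O(v_j^2)$. Hence $2\xi^2+\phi\le\partial_uf+O(v_j^2)=O(\Gamma)$. It follows that $H=O(\Gamma)$ and $E_j=O(\Gamma^{\ell/2})$.

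This proves (7.3), and hence (b). □

Thus the infinite limits in Theorem 6.1(c) and (d) cannot be replaced by positive lower bounds. The last example shows that, in (d), condition (3.2) cannot be replaced by the usual gradient and negative curvature decreases, even for a polynomial.

**Example 7.2.** Let $f_1=u^3$, $f_2=-u^2y^2$ and $f_3=v^8$ on $\Re^3$. Take any admissible mechanism, unit initial radii, and $x_0=(0,v_0,0)$ with $v_0>0$ sufficiently small. Use the following steps.

- At $(0,v,0)$, take $s=(\Delta_1,-v^7,0)$ if $\Delta_1>v^{23/5}$, and $s=(0,-v^7,1)$ otherwise.
- At $(0,v,1)$, take $s=(0,-v^2,-1)$.

Then $\delta m\sim8v^{14}$ at $y=0$, and $\delta m\sim8v^9$ at $y=1$. The error of $f_2$ is zero and that of $f_3$ is $o(\delta m)$, so only $\Delta_1$ is ever reduced. Steps of the first kind are rejected, since $\Delta_1^3>v^{69/5}$ is much larger than $\delta m$. All other steps are accepted. Throughout, $\Delta_1\le1$, so the steps are feasible.

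Since $\|g\|^2=64v^{14}$, condition (3.1) holds with $\beta=5$ and $\kappa=1$. At $y=0$ we have $\lambda^-=0$. At $y=1$ we have $\lambda^-=2$ and $\rho^2=O(v^{46/5})=o(\delta m)$. Hence $\delta m_k\ge\lambda^-(x_k)\rho_k^2$ for all $k$. Nevertheless $v\to0$, and the Hessian at the limit point $(0,0,1)$ has the eigenvalue $-2$.

## 8. Conclusions

With exact, bounded, Lipschitz Hessians and steps that satisfy (3.2), the structured algorithm needs no shorter-step condition to reach the optimal complexity order, provided one final model minimization is added. For bounded runs on tame problems, it needs none for all limit points to be second order critical. For general smooth functions, no deterministic admissible mechanism can take the place of that condition.

Our analysis does not cover the unbounded Hessian approximations allowed in the first order theory of [17]. Nor does it cover the sloped and combined criteria proposed there, which need not satisfy (U2).

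## REFERENCES

[1] P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim., 16 (2005), pp. 531–547.

[2] H. Attouch, J. Bolte, P. Redont, and A. Soubeyran, *Proximal alternating minimization and projection methods for nonconvex problems: an approach based on the Kurdyka–Łojasiewicz inequality*, Math. Oper. Res., 35 (2010), pp. 438–457.

[3] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim., 18 (2007), pp. 556–572.

[4] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, *Lower bounds for finding stationary points I*, Math. Programming, 184 (2020), pp. 71–120.

[5] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization*, arXiv:1709.07180, 2017.

[6] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *Evaluation Complexity of Algorithms for Nonconvex Optimization*, SIAM, Philadelphia, 2022.

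[7] X. Chen, Ph. L. Toint, and H. Wang, *Partially separable convexly-constrained optimization with non-Lipschitzian singularities and its complexity*, arXiv:1704.06919, 2017.

[8] A. R. Conn, N. Gould, A. Sartenaer, and Ph. L. Toint, *Convergence properties of minimization algorithms for convex constraints using a structured trust region*, SIAM J. Optim., 6 (1996), pp. 1059–1086.

[9] F. E. Curtis, D. P. Robinson, C. Royer, and S. J. Wright, *Trust-region Newton-CG with strong second-order complexity guarantees for nonconvex optimization*, arXiv:1912.04365, 2019.

[10] F. E. Curtis, D. P. Robinson, and M. Samadi, *A trust region algorithm with a worst-case iteration complexity of $O(\epsilon^{-3/2})$ for nonconvex optimization*, Math. Programming, 162 (2017), pp. 1–32.

[11] I. Ekeland, *On the variational principle*, J. Math. Anal. Appl., 47 (1974), pp. 324–353.

[12] F. Hamad and O. Hinder, *A simple and practical adaptive trust-region method*, arXiv:2412.02079, 2024.

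[13] K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier, 48 (1998), pp. 769–783.

[14] Y. Liu and Y. Li, *A model-based derivative-free optimization algorithm for partially separable problems*, arXiv:2506.21948, 2025.

[15] J. J. Moré and D. Sorensen, *Computing a trust region step*, SIAM J. Sci. Statist. Comput., 4 (1983), pp. 553–572.

[16] J. Rieussec and F. Bastin, *Structural conditions on trust-region radius updates, Parts I and II*, arXiv:2606.30202 and arXiv:2610.26137, 2026.

[17] J. Shahabuddin, *A shorter-step trust region algorithm for the minimization of nonlinear partially separable functions*, IBM Research Report RI02001.

[18] J. Shahabuddin, *A gradient-dependent trust region algorithm for the minimization of unconstrained nonlinear partially separable functions*, IBM Research Report RI02002.

[19] C. Sirotenko, *On the universality of simple trust-region algorithms*, arXiv:2607.19647, 2026.

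[20] Y. Zhou, Z. Wang, and Y. Liang, *Convergence of cubic regularization for nonconvex optimization under KŁ property*, in Advances in Neural Information Processing Systems 31, 2018.
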